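# Ungated Linear Transformers with Sublinear Memory Cannot Beat In-Context n-Grams on Noisy Stationary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer can take a gradient step on its context once every input shares a token with its label. We ask what causal linear attention can learn when it has to form these pairs itself. We allow any depth, any MLPs and any positional encodings.

First, consider a stationary source on a finite vocabulary in which every symbol remains possible given all the others. We determine the best asymptotic next-token loss of ungated linear Transformers that accumulate exactly and keep $o(T)$ bits of state on $T$ tokens. It is the loss of a bigram model that is told the task, where the task is the tail σ-field of the source. Local layers with a fixed total receptive field $r$ turn the bigram into an $(r+1)$-gram.

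Second, consider noisy Gaussian regression in dimension $d$, with inputs and labels in alternating tokens and no local layers. A state of $M$ nats reduces $N$ examples to at most $N(1-e^{-2M/(N(d-1))})$ effective ones. Two layers with unrestricted MLPs attain this law in a high-dimensional limit.

Both lower bounds extend to bounded Lipschitz gated models in real arithmetic, at a cost given by the log-determinants of the gates. All of the lower bounds follow from the fact that a stack of linear attention layers is reversible.

## 1 Introduction

Von Oswald et al. (2023) proposed that in-context learning has two stages. A Transformer first assembles a training set from neighboring tokens, and then runs gradient descent (GD) on it. For linear self-attention (LSA), the second stage now has a detailed theory (Ahn et al., 2023; Vladymyrov et al., 2024; Gatmiry et al., 2024; Bordelon et al., 2025). That theory starts from ready-made tokens $(x_i,y_i)$.

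The first stage left a puzzle. Von Oswald et al. could train it only with a softmax in the first layer, and their construction for a linear layer uses positional encodings as long as the context. Known memory bottlenecks do not explain the difficulty, since handing an input to the next position takes only one token's worth of memory.

We show that the obstacle is erasure. Given the current token, the state of a deep ungated linear Transformer determines its previous state. Space used to pass a fresh random token forward can therefore not be reclaimed. Our contributions are the following.

- **An information budget.** For causal linear Transformers, we bound the information passed forward about preceding tokens, summed over the whole context. The bound is the size of the state plus the amount that gates forget (Proposition 1).
- **The exact auto-regressive loss.** Take a stationary finite-vocabulary source in which no symbol is ever ruled out by the others. Ungated models with sublinear memory and a fixed local receptive field $r$ have optimal asymptotic loss $H(X_1\mid X_{1-r},\dots,X_0,\text{tail})$. One attention layer attains it, and depth does not help (Theorem 1).
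- **The exact cost of building a regression task.** For noisy Gaussian regression from alternating tokens, without local layers, we prove a risk bound that is sharp in a high-dimensional limit. At fixed noise, a small risk $\varepsilon$ needs $\Omega(d^2/\varepsilon)$ nats of ungated state. With paired tokens, $O(d\ln(d/\varepsilon))$ nats suffice (Theorem 2).
- **Gates need more than one time scale.** On the same task, bounded Lipschitz gated models with comparable forgetting rates obey the same risk floor, up to depth and logarithmic factors (Corollary 1).

Earlier lower bounds for recurrent models concern long-range copying and recall (Jelassi et al., 2024; Arora et al., 2024). They hold for every model with a small state, whereas our hard instances are easy for a small recurrent network. Arguments from the vanishing influence of one token on an average (Hahn, 2020; Qin et al., 2022) do not apply once the weights may grow with the context. The value of a shift or short convolution is known from constructions and experiments (Fu et al., 2023; Wang et al., 2025). Our results show what is lost without one.

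Several ingredients have precedents. The closest is the entropy argument of Nayak (1999), following Ambainis et al. (1999), that reversible and quantum automata need exponentially many states to report their last input bit. Entropy balances for correlated inputs appear in the thermodynamics of prediction (Landauer, 1961; Still et al., 2012; Boyd et al., 2017). Log-determinants play a similar role in control (Tatikonda and Mitter, 2004).

Theorem 2 is related to estimating correlations with limited communication (Zhang and Berger, 1988; Hadar et al., 2019). Those bounds charge for every message. Here the state passes between input and label positions $2N$ times, so they give no floor independent of $N$.

## 2 Linear self-attention *cannot* reuse its memory for free

A causal LSA head returns $\sum_{i\le t}v_ik_i^\top q_t$ at position $t$. It is thus computed from the running sum $\sum_{i\le t}v_ik_i^\top$ (Katharopoulos et al., 2020; Schlag et al., 2021). We collect the running sums of all heads of layer $l$, including any normalizers, in a vector $S_t^l$. Logarithms are natural throughout.

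### A normal form for deep linear Transformers

A model reads the first $T$ tokens of a sequence $X_1,X_2,\dots$. Its *window* at position $t$ is $W_t=(X_{t-r+1},\dots,X_t)$, with constant padding before position 1. Its state $S_t=(S_t^1,\dots,S_t^L)\in\mathbb R^D$ obeys

$$
S_t^l=A_t^l\,S_{t-1}^l+U_t^l,\qquad l=1,\dots,L. \tag{1}
$$

The invertible matrix $A_t^l$ and the vector $U_t^l$ are arbitrary measurable functions of $t$, $W_t$ and $S_t^1,\dots,S_t^{l-1}$. The output is an arbitrary measurable function of $(t,W_t,S_t)$. Unless stated otherwise, $S_0=0$. The model is *ungated* if every $A_t^l$ is the identity.

Every causal LSA Transformer is an ungated model with $r=1$, whatever its heads, feature maps, MLPs, normalization and positional encodings. We may also insert local layers of widths $c_1,c_2,\dots$ anywhere in the stack, such as convolutions or sliding-window softmax attention. This gives $r=1+\sum_j(c_j-1)$; see Appendix A.1. The matrices $A_t^l$ cover decays, selective gates and the delta rule whenever these are invertible (Sun et al., 2023; Gu and Dao, 2023; Schlag et al., 2021).

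One unrestricted real number can hold an entire context, so some restriction is needed. Either of the following suffices.

- **Finite memory.** A model has *memory* $M$ if, for each $t\le T$, the state $S_t$ takes at most $e^M$ values. Exact accumulation of $p$-bit fixed-point increments gives $M\le D\ln(2^pT)$.
- **Regular real arithmetic.** A model is *$\Lambda$-regular*, for $\Lambda\ge1$, if $\|A_t^l\|_{\rm op}\le1$, $\|U_t^l\|_2\le\Lambda$, and $A_t^l$, $U_t^l$ and the output are $\Lambda$-Lipschitz in the states. States carry the norm $\sum_l\|s^l\|_2$ and outputs the maximum norm. The model has *total forgetting* at most $\Gamma$ if $\sum_{t,l}\ln|\det A_t^l|^{-1}\le\Gamma$ for all tokens and states.

For example, take an ungated Transformer of fixed depth with Lipschitz nonlinearities. Suppose that its widths, weights and embedded tokens are bounded by a polynomial in $T$. Projecting each state argument onto a ball that contains its range leaves the network unchanged and makes it regular with $\ln\Lambda=O(\ln T)$.

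### Recalling the preceding token has a cumulative cost

Let $\mathcal F_t$ be the σ-field generated by $W_t$ and all later tokens. Define

$$
\rho_t=I(S_{t-1};X_{t-r}\mid\mathcal F_t),
$$

which is zero for $t\le r$. This is what the state tells position $t$ about the token just outside its window, beyond what the window and the future reveal. A model has *budget* $B$ if $\sum_{t\le T}\rho_t\le B$ for every distribution of the tokens. In this definition $S_0$ may be random and independent of the tokens.

**Proposition 1.**

*(a) An ungated model with memory $M$ has budget $M$.*

*(b) Consider a $\Lambda$-regular model with total forgetting at most $\Gamma$. For $0<\varepsilon\le1$ put*
$$
G=2L\ln(2T\Lambda)+\ln(1/\varepsilon). \tag{2}
$$
*There is a random initial state that changes every output by at most $\varepsilon$ and yields a model with budget $DG+\Gamma$.*

The proof is in Appendix A.2. Two consequences are immediate.

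- **The bound is on the sum.** A general recurrent network with memory $M$ can have $\rho_t=M$ at every position $t>r$. An ungated linear Transformer has $M$ nats for the whole context.
- **Copying needs a linear-size state.** Suppose the tokens are independent fair bits, and a model with $r=1$ outputs $X_{t-1}$ at position $t$ with average error probability $p$. Fano's inequality gives $B\ge(T-1)(\ln2-h_2(p))$, where $h_2$ is the binary entropy. So no ungated causal linear version of the copying construction in Proposition 3 of von Oswald et al. has sublinear memory, at any depth.

## 3 On noisy sources, linear self-attention *does* match the in-context n-gram and no more

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a finite vocabulary $\mathcal V$. It need not be ergodic, so it may first draw a task and then generate tokens from that task. At position $t$ the model outputs a distribution $q_t$ on $\mathcal V$. Its loss is

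$$
\mathcal L_T=\frac1T\sum_{t=1}^T\mathbb E\big[-\ln q_t(X_{t+1})\big].
$$

In entropies of the source we write $W_0=(X_{1-r},\dots,X_0)$, without padding. We use two σ-fields, both understood up to null sets:

$$
\mathcal T=\bigcap_{n}\sigma(X_{\le -n}),\qquad
\mathcal K_r=\sigma(X_{\le0})\cap\sigma(X_{>-r}).
$$

The tail $\mathcal T$ contains what can be learned from the arbitrarily remote past, and we take it as the definition of the task. The field $\mathcal K_r$ contains what is determined both by the past and by the window together with the future. It is their common information in the sense of Gács and Körner (1973).

We call the source *noisy* if $\mathbb P(X_0=a\mid X_{\ne0})>0$ almost surely for every $a\in\mathcal V$. This is the finite-energy condition of Newman and Schulman (1981). Any stationary source becomes noisy if each token is independently replaced by a uniform one with some positive probability, however small.

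**Theorem 1.** *Fix a stationary source on a finite vocabulary and a window length $r$. Let $T\to\infty$. The models, including their depth, may depend on $T$.*

*(i) Models with budget $o(T)$ satisfy $\liminf\mathcal L_T\ge H(X_1\mid\mathcal K_r)$. This bound therefore holds for ungated models with memory $o(T)$. It also holds for $\Lambda$-regular models that output logits and satisfy $DL\ln(2T\Lambda)+\Gamma=o(T)$.*

*(ii) There are ungated one-layer models with memory $o(T)$ and $\limsup\mathcal L_T\le H(X_1\mid W_0,\mathcal T)$.*

*(iii) If the source is noisy, the two bounds coincide. The optimal asymptotic loss of ungated models with memory $o(T)$ is then exactly*
$$
H(X_1\mid X_{1-r},\dots,X_0,\ \mathcal T).
$$

The proof is in Appendix A.3. We comment on the statement and its assumptions.

- **Global layers contribute only the task.** Consider a mixture of hidden Markov models, as in Xie et al. (2022), with positive transition and emission probabilities. Its tail identifies the law of the sampled process. A pure LSA Transformer with sublinear memory can reach the bigram loss of that process, and cannot improve on it.
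- **The gap can be almost maximal.** Let $X_{t+1}$ be the bit $X_{t-r}$, flipped with probability $p\in(0,1/2)$. The entropy rate is $h_2(p)$. The tail is trivial and $X_1$ is independent of $W_0$, so the optimum in (iii) is $\ln 2$, the loss of guessing.
- **Forgetting at a linear rate removes the gap.** Take $\mathcal V=\{0,\dots,|\mathcal V|-1\}$ and the single gated coordinate $s_t=s_{t-1}/(2|\mathcal V|)+X_t$. Any fixed number of recent tokens can be read from $s_t$ with a Lipschitz constant independent of $T$. Such models approach the entropy rate.
- **Noise is needed in (iii).** Concatenate independent blocks $(b,\#,b')$ with a random phase, where $b$ is a fair bit and $b'$ is a marked copy of it. A running sum can add $b$ and subtract it again on reading $b'$. With $r=1$ this gives asymptotic loss $\frac13\ln2$, while the bigram loss is $\frac23\ln2$.

For in-context learning of Markov chains, the lower bound has an explicit rate.

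**Proposition 2.** *Draw a task $\theta$ from any prior. Given $\theta$, let the source be a stationary Markov chain of order $k$ whose transition probabilities are all at least $\delta>0$. Every model with window length $r$ and budget $B$ satisfies*
$$
\mathcal L_T\ \ge\ H(X_1\mid W_0,\theta)-\frac{kB\,(|\mathcal V|\delta)^{-k}+(r+k)\ln|\mathcal V|}{T}.
$$

The proof is in Appendix A.4.

## 4 What does it cost to pair inputs with their labels?

We now ask how accurately the task itself can be learned. Let $d\ge2$ and $\sigma>0$, and draw $w$ uniformly from the unit sphere of $\mathbb R^d$. Independently, draw $x_i\sim\mathcal N(0,\mathrm{Id})$ and $\xi_i\sim\mathcal N(0,1)$, and set $y_i=w^\top x_i+\sigma\xi_i$. The model reads the $T=2N+1$ tokens

$$
x_1,\ y_1,\ \dots,\ x_N,\ y_N,\ x_{N+1}
$$

and outputs $\hat y$. Its risk is $\mathcal R=\mathbb E(\hat y-w^\top x_{N+1})^2$. For a budget $B$, define the effective number of examples

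$$
N_{\rm eff}=N\left(1-\exp\Big(-\frac{2B}{N(d-1)}\Big)\right)\le\min\Big\{N,\frac{2B}{d-1}\Big\}.
$$

**Theorem 2.**

*(i) Every model with $r=1$ and budget $B$ satisfies*
$$
\mathcal R\ \ge\ \frac{\sigma^2(d-1)}{\sigma^2(d-1)+N_{\rm eff}}.
$$

*(ii) Fix $\sigma$, and let $d\to\infty$ with $N_{\rm eff}/d\to\infty$ and $\ln N_{\rm eff}=o(d)$. There are ungated two-layer models with $r=1$, memory $B$ and $\mathcal R=(1+o(1))\,\sigma^2d/N_{\rm eff}$.*

The proof is in Appendix A.5.

- **Longer contexts stop helping.** At any depth, a nat of state is worth at most $2/(d-1)$ examples. Risk $\varepsilon$ requires $B\ge\frac12\sigma^2(d-1)^2(1/\varepsilon-1)$, however large $N$ is.
- **Memorizing is optimal.** The model in (ii) stores compressed examples one by one and takes two approximate gradient steps on them.
- **A copying layer saves exponentially.** With paired tokens, or with $r=2$, one LSA layer computes the GD estimate $\frac1N\sum_i y_ix_i$. Its risk is $(d(1+\sigma^2)+1)/N$. Rounding the entries of the increments to $N^{-1}\mathbb Z\cap[-N,N]$ keeps the risk $O(d/N)$ at fixed $\sigma$. Memory $O(d\ln(d/\varepsilon))$ then suffices for risk $\varepsilon$.

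A forget gate adds to the budget, but it also shortens the usable context. When all forgetting rates are comparable, the two effects cancel.

**Corollary 1.** *Consider a $\Lambda$-regular model with $r=1$. Suppose that all singular values of all $A_t^l$ lie in $[e^{-\kappa\lambda},e^{-\lambda}]$ for some $\lambda\ge0$ and $\kappa\ge1$. Then, for $0<\varepsilon\le1$ and $G$ as in (2),*
$$
\sqrt{\mathcal R}\ \ge\ \Big(1+\frac{6\kappa DG}{\sigma^2(d-1)^2}\Big)^{-1/2}-\varepsilon .
$$

The proof is in Appendix A.6. Fix $d$, $\sigma$ and $L$, let $\Lambda$ be polynomial in $N$, and take $\varepsilon=N^{-1/2}$. The usual rate $\mathcal R=O(1/N)$ then requires $\kappa D=\Omega(N/\ln N)$. At a fixed state dimension, the fastest and slowest forgetting rates must differ by a factor almost linear in the context length.

## 5 Discussion

The two stages of in-context gradient descent make different demands on a state. Summing gradients requires keeping everything that was added. Assembling examples requires discarding each token after use. Ungated linear attention can do the first, and our results show that depth, MLPs and positional encodings do not supply the second on noisy data. They give a precise role to softmax copying layers, short convolutions and gates with several decay rates.

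The results have limits. They concern causal models and become restrictive when the context is long relative to the state. They therefore do not explain the training failure that von Oswald et al. observed on ten examples. The upper bounds use unrestricted position-dependent MLPs, and we make no claim about their size or about finding them by training. Floating-point accumulators that forget through rounding fall outside Proposition 1(a).

Two questions remain open. One is the exact optimum for sources that are not noisy, which lies between the two bounds of Theorem 1. The other is the full curve of auto-regressive loss against budget when $B$ is proportional to $T$.

## A Appendix

### A.1 Local layers and the normal form

We induct up the stack. Suppose that the activation at position $t$ is a function of $t$, the last $r'$ tokens and $S_t^{\le l}$. Suppose also that the $l$ attention layers below have the form (1) with window length $r'$.

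A token-wise map preserves this property. So does a further attention layer, whose gate and increment are functions of that activation.

Now add a local layer of width $c$. Solving (1) for $S_{t-1}^{\le l}$ expresses it through $S_t^{\le l}$ and the last $r'$ tokens. By iteration, the activation at position $t-j$ is a function of $S_t^{\le l}$ and the last $r'+j$ tokens. The local layer uses only $j\le c-1$, so the property holds with window length $r'+c-1$.

### A.2 Proof of Proposition 1

**Part (a).** Given $W_t$, the states $S_{t-1}$ and $S_t$ determine each other. Indeed, $S_{t-1}^l=S_t^l-U_t^l$, and $U_t^l$ is a function of $(W_t,S_t)$. The field $\mathcal F_{t-1}$ is generated by $\mathcal F_t$ and $X_{t-r}$, so

$$
H(S_t\mid\mathcal F_t)=H(S_{t-1}\mid\mathcal F_t)=H(S_{t-1}\mid\mathcal F_{t-1})+\rho_t .
$$

Summing gives $\sum_t\rho_t=H(S_T\mid\mathcal F_T)\le M$.

**Part (b): stability.** Put $K=2T\Lambda$. A run started with every layer state of norm at most 1 keeps all these norms at most $1+T\Lambda\le K$.

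Suppose $\|A_t^l\|_{\rm op}\le e^{-\lambda}$, which always holds with $\lambda=0$. Compare two runs on the same tokens from time $t_0$ onward, both with layer norms at most $K$. Let $\delta_t^l$ be their distance in layer $l$. By (1),

$$
\delta_t^l\le e^{-\lambda}\delta_{t-1}^l+\Lambda(K+1)\sum_{j<l}\delta_t^j .
$$

Set $\Delta_l=\max_{t_0\le t\le T}e^{\lambda(t-t_0)}\sum_{j\le l}\delta_t^j$. Summing over time gives

$$
\Delta_l\le\delta_{t_0}^l+\big(1+T\Lambda(K+1)\big)\Delta_{l-1}\le\delta_{t_0}^l+K^2\Delta_{l-1}.
$$

Hence $\Delta_L\le2K^{2L-2}\max_l\delta_{t_0}^l$. Since $2\Lambda\le K$, the outputs at time $t$ differ by at most

$$
K^{2L-1}e^{-\lambda(t-t_0)}\max_l\delta_{t_0}^l. \tag{3}
$$

Draw the $S_0^l$ independently and uniformly from centered Euclidean balls of radius $\tau=Ke^{-G}=\varepsilon K^{1-2L}$. By (3), this changes every output by at most $\varepsilon$.

**Part (b): entropy.** For fixed $W_t$, the map $S_{t-1}\mapsto S_t$ is a composition of $L$ bijections. The $l$-th fixes all other layers and is affine in layer $l$, with matrix $A_t^l$. By Fubini's theorem, the composition multiplies densities by $\prod_l|\det A_t^l|^{-1}$.

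Write $h$ for differential entropy. Given all tokens, $S_t$ has density at most $e^{\Gamma-h(S_0)}$. It is supported on a product of balls of radius $K$. Thus every conditional entropy below lies in $[h(S_0)-\Gamma,\ h(S_0)+DG]$. As in (a),

$$
h(S_t\mid\mathcal F_t)=h(S_{t-1}\mid\mathcal F_{t-1})+\rho_t-\mathbb E\sum_l\ln|\det A_t^l|^{-1}.
$$

Summing gives $\sum_t\rho_t\le DG+\Gamma$. If the sum is stopped earlier, only the forgetting up to that time is charged. ∎

**Longer lags.** For $t\ge r+k$, define

$$
Y_t=(X_{t-r-k+1},\dots,X_{t-r}),\qquad I_t=I(S_t;Y_t\mid\mathcal F_t).
$$

The chain rule gives $I_t=\sum_{j=0}^{k-1}I(S_t;X_{t-j-r}\mid\mathcal F_{t-j})$. The state $S_t$ is determined by $S_{t-j-1}$ and $\mathcal F_{t-j}$, so the $j$-th term is at most $\rho_{t-j}$. Every model with budget $B$ therefore satisfies

$$
\sum_{t=r+k}^T I_t\le kB. \tag{4}
$$

### A.3 Proof of Theorem 1

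**Part (i).** Run the model on $X_{1-t},\dots,X_0$, and let $\tilde q_t$ be its last prediction, averaged over $S_0$. Put $\bar q_T=\frac1T\sum_{t\le T}\tilde q_t$. Stationarity and Jensen's inequality give $\mathbb E[-\ln\bar q_T(X_1)]\le\mathcal L_T$.

Let $\ell=\liminf\mathcal L_T$, which we may assume finite. Pass to a subsequence along which $\mathcal L_T\to\ell$ and $\bar q_T$ converges weakly in $L^2$ to some $q$. For each $c>\ell$, consider the $\sigma(X_{\le0})$-measurable probability vectors with loss at most $c$. This set is convex, and it is closed by Fatou's lemma, so it is weakly closed. Hence $q$ is a $\sigma(X_{\le0})$-measurable probability vector with loss at most $\ell$.

We next show that $q$ is also measurable for $\mathcal F=\sigma(X_{>-r})$. Let $g$ depend on finitely many tokens, with $|g|\le1$. Choose $k\ge1$ so that all their indices exceed $-r-k$, and put $g_0=g-\mathbb E[g\mid\mathcal F]$.

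Fix $a\in\mathcal V$ and $t\ge r+k$. Shifted by $t$, the function $g_0$ is determined by $Y_t$ and $\mathcal F_t$, and it has conditional mean zero given $\mathcal F_t$. The prediction $q_t(a)$ is determined by $S_t$ and $\mathcal F_t$.

Consider the law that keeps the conditional marginals of $S_t$ and $Y_t$ given $\mathcal F_t$ but makes them conditionally independent. Under it, the product of the two functions has mean zero. The true law has relative entropy $I_t$ with respect to it. The product is bounded by 2, so Pinsker's inequality gives $|\mathbb E[\tilde q_t(a)g_0]|\le2\sqrt{2I_t}$. By (4) and Cauchy–Schwarz,

$$
\big|\mathbb E[\bar q_T(a)g_0]\big|\le\frac{2(r+k)}T+2\sqrt{\frac{2kB}T}\longrightarrow0 .
$$

Thus $\mathbb E[(q(a)-\mathbb E[q(a)\mid\mathcal F])\,g]=\mathbb E[q(a)g_0]=0$. Such functions $g$ span a dense subspace of $L^2$, so $q$ is $\mathcal F$-measurable. It is therefore $\mathcal K_r$-measurable, and $\ell\ge H(X_1\mid\mathcal K_r)$.

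The two special cases follow from Proposition 1. For the second, take $\varepsilon=1/T$ and note that changing the logits by $\varepsilon$ changes the loss by at most $2\varepsilon$.

**Part (ii).** We store a sparse random sample, as in label-efficient prediction (Cesa-Bianchi et al., 2005). Put

$$
\iota=1+H(X_1,\dots,X_{T+1})-H(X_1,\dots,X_{T+1}\mid X_{\le0}).
$$

Both entropies equal $T\,H(X_1\mid X_{\le0})+o(T)$, so $\iota=o(T)$. Since $\mathcal T\subseteq\sigma(X_{\le0})$, we have $I(\mathcal T;X_1,\dots,X_{T+1})\le\iota$.

Let $Z_t=(W_t,X_{t+1})$. For a set $J\subseteq\{r,\dots,T\}$, define

$$
C_t=(Z_s)_{s\in J,\,s<t},\qquad a_t(J)=I(\mathcal T;Z_t\mid C_t).
$$

The chain rule gives $\sum_{t\in J}a_t(J)\le\iota$.

Include each index in $J$ independently with probability $p=\sqrt{\iota/T}$, which is below 1 for large $T$. Since $a_t(J)$ depends only on indices below $t$, we obtain $p\,\mathbb E_J\sum_{t=r}^Ta_t(J)\le\iota$. By Markov's inequality, some $J$ satisfies both

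$$
|J|\le3\sqrt{\iota T}\qquad\text{and}\qquad\sum_{t=r}^Ta_t(J)\le3\sqrt{\iota T}.
$$

Fix this $J$. One ungated layer writes every token that belongs to some $Z_s$ with $s\in J$ into its own state coordinate. This needs memory at most $(r+1)|J|\ln|\mathcal V|=o(T)$.

At positions $t<r$, the model predicts uniformly. At a position $t\ge r$, the state contains $C_t$, and the model outputs the conditional law of $X_{t+1}$ given $(W_t,C_t)$. The loss there is

$$
H(X_{t+1}\mid W_t,C_t,\mathcal T)+I(\mathcal T;X_{t+1}\mid W_t,C_t)\le H(X_1\mid W_0,\mathcal T)+a_t(J),
$$

by stationarity and the shift invariance of $\mathcal T$. Averaging over $t$ proves (ii).

**Part (iii).** Let $\pi$ be the map that overwrites coordinate $j$ with a fixed symbol $a$. If $Z$ is a null event, then so is $\pi^{-1}Z$. Indeed, $\pi^{-1}Z$ does not depend on $X_j$, so

$$
0=\mathbb P(Z\cap\{X_j=a\})=\mathbb E\big[\mathbf 1_{\pi^{-1}Z}\,\mathbb P(X_j=a\mid X_{\ne j})\big],
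$$

and the last factor is positive almost surely. Almost sure identities therefore survive overwriting finitely many coordinates.

Let $f$ be bounded and $\mathcal K_r$-measurable. Then $f=f^-(X_{\le0})=f^+(X_{>-r})$ almost surely. Fix $v\in\mathcal V^r$ and a symbol $a$. For $n\ge r$, let $\pi_n$ overwrite $W_0$ with $v$ and the coordinates in $(-n,-r]$ with $a$. Almost surely,

$$
f^-\circ\pi_n=f^+\circ\pi_n=f^+\circ\pi_r=f^-\circ\pi_r .
$$

The left side depends only on $X_{\le-n}$. Hence $f_v=\limsup_n f^-\circ\pi_n$ is $\mathcal T$-measurable, and it equals $f$ almost surely on $\{W_0=v\}$.

This proves $\mathcal K_r\subseteq\sigma(W_0)\vee\mathcal T$, so $H(X_1\mid\mathcal K_r)\ge H(X_1\mid W_0,\mathcal T)$. Parts (i) and (ii) give the reverse inequality. ∎

### A.4 Proof of Proposition 2

Condition on $\theta$, and take $t\ge r+k$. Given $(Y_t,W_t)$, the future $X_{>t}$ is independent of $S_t$. The chain rule therefore gives

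$$
I(S_t;Y_t\mid W_t)=I(S_t;X_{>t}\mid W_t)+I_t .
$$

Put $c=(|\mathcal V|\delta)^k$. Let $\nu$ be the law that draws $k$ uniform symbols and then follows the chain. Every conditional law of $X_{>t}$ given $(Y_t,W_t)$ is at least $c\nu$. Given $W_t$, the future can thus be generated from a copy of $Y_t$ that is independently erased with probability $c$. By data processing,

$$
I(S_t;X_{>t}\mid W_t)\le(1-c)\,I(S_t;Y_t\mid W_t).
$$

The two displays imply $I(S_t;X_{t+1}\mid W_t)\le I_t/c$. The loss at position $t$ is therefore at least $H(X_1\mid W_0)-I_t/c$. Sum over $t\ge r+k$ using (4), bound the remaining losses below by zero, and average over $\theta$. ∎

### A.5 Proof of Theorem 2

**The Fisher information of the state.** Fix $w$ and write $\mathbb E_w$ for the corresponding expectation. Put

$$
k=d-1,\qquad P=\mathrm{Id}-ww^\top,\qquad u_n=w^\top x_n,\qquad z_n=Px_n,\qquad V_n=\sum_{i\le n}\xi_iz_i .
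$$

The vector $V_n/\sigma$ is the score of the first $n$ examples along the sphere. Define

$$
\phi_n=\mathbb E_w[V_n\mid S_{2n}],\qquad m_n=\mathbb E_w[z_n\mid S_{2n-1},u_n].
$$

The state $S_{2n}$ is a function of $(S_{2n-2},x_n,\xi_n)$. Given these variables, $V_{n-1}$ has conditional mean $\phi_{n-1}$.

Since $r=1$, the state $S_{2n}$ is also a function of $(S_{2n-1},u_n,\xi_n)$. Given these variables, $\xi_nz_n$ has conditional mean $\xi_nm_n$. The tower property, applied to each term, yields

$$
\phi_n=\mathbb E_w[\phi_{n-1}+\xi_nm_n\mid S_{2n}].
$$

The noise $\xi_n$ is centered, has variance 1 and is independent of $(\phi_{n-1},m_n)$. Hence

$$
\mathbb E_w\|\phi_n\|^2\le\mathbb E_w\|\phi_{n-1}\|^2+\mathbb E_w\|m_n\|^2. \tag{5}
$$

Now apply the budget to the token distribution given $w$. Later examples are independent of $(S_{2n-1},x_n,y_n)$, so $\rho_{2n}=I(S_{2n-1};x_n\mid y_n)$. Also, $z_n$ is independent of $u_n$, and $\xi_n$ is independent of $(S_{2n-1},x_n)$. Therefore

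$$
I(z_n;S_{2n-1},u_n)=I(z_n;S_{2n-1}\mid u_n,y_n)\le\rho_{2n}.
$$

The vector $z_n$ is a standard Gaussian in $k$ dimensions. The Gaussian maximum-entropy bound gives $\mathbb E_w\|z_n-m_n\|^2\ge ke^{-2\rho_{2n}/k}$. Equivalently, $\mathbb E_w\|m_n\|^2\le k(1-e^{-2\rho_{2n}/k})$. By (5), concavity and $\sum_n\rho_{2n}\le B$,

$$
\mathbb E_w\|\phi_N\|^2\le kN_{\rm eff}. \tag{6}
$$

Only the budget of the first $2N$ positions was used.

**Part (i).** We use a van Trees argument (Gill and Levit, 1995) on the sphere. Let $\hat w=\mathbb E[w\mid S_{2N}]$ and $a=\mathbb E[\hat w^\top w]=\mathbb E\|\hat w\|^2$. The prediction is a function of $S_{2N}$ and the independent query, so

$$
\mathcal R\ge\mathbb E\|w-\hat w\|^2=1-a .
$$

Regard $\hat w$ as a fixed bounded function of the data and $S_0$. Then $\mu(w)=\mathbb E_w\hat w$ is smooth on $\mathbb R^d$. Differentiating the Gaussian likelihood gives, on the sphere,

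$$
\operatorname{tr}(P\,\nabla\mu)=\sigma^{-1}\mathbb E_w[\hat w^\top V_N]=\sigma^{-1}\mathbb E_w[(P\hat w)^\top\phi_N].
$$

By the divergence theorem on the unit sphere, the left side has average $k\,\mathbb E[\mu(w)^\top w]=ka$. Moreover,

$$
\mathbb E\|P\hat w\|^2=a-\mathbb E(\hat w^\top w)^2\le a-a^2 .
$$

Cauchy–Schwarz and (6) give $\sigma^2k^2a^2\le a(1-a)\,kN_{\rm eff}$. Rearranging, $1-a\ge\sigma^2k/(\sigma^2k+N_{\rm eff})$.

**Part (ii): compressed gradient steps.** The construction quantizes the inputs and correlates them with residuals, in the spirit of Zhang and Berger (1988). Fix a rate $R>0$. We use the first $n\le N$ examples, where $n/d\to\infty$ and $\ln n=o(d)$.

Shannon's rate-distortion theorem for a Gaussian source (Cover and Thomas, 2006, Chapter 10) provides maps $Q:\mathbb R^d\to\mathbb R^d$ with at most $e^{dR}$ values and

$$
\mathbb E\|x-Q(x)\|^2=d\,(e^{-2R}+o(1)),\qquad x\sim\mathcal N(0,\mathrm{Id}).
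$$

We may take $Q(x)=\mathbb E[x\mid Q(x)]$. Then

$$
\beta:=\tfrac1d\,\mathbb E\|Q(x)\|^2=\tfrac1d\,\mathbb E[x^\top Q(x)]\longrightarrow1-e^{-2R}.
$$

Draw independent Haar orthogonal matrices $O_i$, and set $\hat x_i=O_i^\top Q(O_ix_i)$. The vector $O_ix_i$ is independent of $O_i$, so $\mathbb E[\hat x_ix_i^\top]=\beta\,\mathrm{Id}$. Jensen's inequality gives $\mathbb E\|\hat x_i\|^4\le3d^2$.

For a batch of $m$ examples and a fixed vector $v$, define

$$
\mathrm{GD}(v)=v+\frac1{m\beta}\sum_{i\in\text{batch}}(y_i-v^\top x_i)\,\hat x_i .
$$

This estimate has mean $w$. Independence and Cauchy–Schwarz give

$$
\mathbb E_w\|\mathrm{GD}(v)-w\|^2\le\frac d{m\beta}\Big(\sigma^2+\frac3\beta\|w-v\|^2\Big). \tag{7}
$$

Round $y_i$ and $v^\top x_i$ to the grid $n^{-1}\mathbb Z\cap[-n,n]$. For $\|v\|\le1$, both are centered Gaussians of bounded variance, so each rounding error is $O(1/n)$ in $L^4$. Rounding thus changes $\mathrm{GD}(v)$ by $O(\sqrt d/n)=o(\sqrt{d/n})$ in $L^2$.

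Take one rounded step from 0 on the first $\lceil\sqrt{nd}\,\rceil$ examples. Let $v$ be its projection onto the unit ball. By (7), $\mathbb E\|v-w\|^2=o(1)$. Take a second rounded step from $v$ on the remaining $(1-o(1))n$ examples, which are independent of $v$ given $w$. Predicting with the result gives

$$
\mathcal R\le(1+o(1))\,\frac{\sigma^2d}{n\,(1-e^{-2R})}. \tag{8}
$$

This bound is an average over the $O_i$, so some fixed choice of them satisfies it.

**Part (ii): implementation.** The first layer writes the index of $Q(O_ix_i)$ when it reads $x_i$, and the rounded label when it reads $y_i$. Each goes into its own coordinate. For inputs in the second batch, $v$ is a function of the first layer's state, and the second layer writes the rounded value of $v^\top x_i$. The output map computes the second step. The memory is at most

$$
n\big(dR+2\ln(2n^2+1)\big)=(1+o(1))\,ndR .
$$

It remains to choose $n$ and $R$. It suffices to treat subsequences along which $B/(Nd)\to b\in[0,\infty]$. For a small fixed $\eta>0$, put

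$$
R=\min\{\max\{b,\eta\},1/\eta\},\qquad n=\big\lfloor(1-\eta)\min\{N,B/(dR)\}\big\rfloor .
$$

Then

$$
\frac{n\,(1-e^{-2R})}{N_{\rm eff}}\longrightarrow(1-\eta)\times
\begin{cases}
(1-e^{-2\eta})/(2\eta),&b=0,\\
1,&0<b<\infty,\\
1-e^{-2/\eta},&b=\infty .
\end{cases}
$$

In particular $n=\Theta(N_{\rm eff})$, so the conditions on $n$ hold and the memory is eventually at most $B$. Letting $\eta\to0$ in (8) gives the upper bound, and part (i) gives the matching lower bound. ∎

### A.6 Proof of Corollary 1

Put $n=\min\{N,\lfloor G/\lambda\rfloor\}$, with $n=N$ if $\lambda=0$. Define a second model that starts at time $t_0=2(N-n)$ from the random state of Appendix A.2. It reads only the last $n$ examples and the query.

The final outputs of the two models differ by at most $\varepsilon$. For $n=N$, this is Proposition 1(b). For $n<N$, the layer states at time $t_0$ differ by at most $T\Lambda+\tau\le K$. Since $\lambda(T-t_0)=\lambda(2n+1)\ge G$, the bound (3) is at most $K^{2L}e^{-G}=\varepsilon$.

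On its first $2n$ tokens, the second model forgets at most $2n\kappa\lambda D\le2\kappa DG$. Its budget on those tokens is therefore at most $3\kappa DG$. By the proof of Theorem 2(i), its risk is at least

$$
\Big(1+\frac{6\kappa DG}{\sigma^2(d-1)^2}\Big)^{-1}.
$$

This also holds for $n=0$, where the risk is at least 1. The triangle inequality in $L^2$ completes the proof. ∎
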